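\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\xb}{\bar{x}}
\newcommand{\osc}{\operatorname{osc}}

\title{Counting local maximizers for Lagrangians of hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local methods for computing the Lagrangian of a hypergraph may stop at any strict local maximizer of its weight polynomial on the simplex. A graph with $n$ vertices has at most $3^{n/3}$ such points. In this paper, we prove that the largest possible number for a $3$-uniform hypergraph is $(1-o(1))2^n$. In fact, for every fixed $r\ge3$ and $\varepsilon>0$, there are $r$-uniform hypergraphs in which almost every vertex subset supports a strict local maximizer whose value is at most $\varepsilon$ times the Lagrangian. Each of these points attracts the gradient projection algorithm from an open set of initial points. Furthermore, for every fixed $r\ge3$, the largest number of nondegenerate critical points is $r^{n-o(n)}$, and the largest number of strict local maximizers has the same exponential growth rate for unweighted hypergraphs as for arbitrary real symmetric tensors of order $r$. This rate lies between $\lceil r/2\rceil$ and $r$.
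\end{abstract}

\section{Introduction}

Maximizing the edge polynomial of a hypergraph over a simplex is a basic task in both combinatorics and data analysis. The maximum value is used to bound Tur\'an densities \cite{MS65,FR84}, while strict local maximizers serve as clusters in the game-theoretic approach to hypergraph clustering \cite{BP13}. In this paper, we ask how many strict local maximizers there can be.

Let $G$ be an $r$-uniform hypergraph ($r$-graph) with vertex set $[n]:=\{1,\dots,n\}$ and edge set $E$. Edges have neither weights nor multiplicities. Write $\one=(1,\dots,1)^T$ and $\Delta:=\{x\in\R^n_+:\one^Tx=1\}$. The weight polynomial and the Lagrangian of $G$ are
\begin{equation}\label{Lagr}
  w(G,x):=\sum_{A\in E}\prod_{i\in A}x_i
  \qquad\text{and}\qquad
  \lambda(G):=\max_{x\in\Delta}w(G,x).
\end{equation}
A point $x\in\Delta$ is a \emph{strict local maximizer} of $G$ if $w(G,x')<w(G,x)$ for all $x'\in\Delta\setminus\{x\}$ near $x$. Its \emph{support} is $\{i:x_i>0\}$. We denote by $N_r(n)$ the largest number of strict local maximizers of an $r$-graph with $n$ vertices. We denote by $\widehat N_r(n)$ the corresponding number when $w(G,\cdot)$ is replaced by an arbitrary real polynomial of degree at most $r$, or equivalently by the form $\mathcal{A}x^r$ of a real symmetric tensor of order $r$.

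For graphs, the theorem of Motzkin and Straus \cite{MS65} has a local counterpart: every strict local maximizer is uniform on a maximal clique \cite{PJ95,GHPR97}. Hence $N_2(n)\le3^{n/3}<1.45^n$ by the theorem of Moon and Moser \cite{MM65}. General quadratic forms behave differently. The number $\widehat N_2(n)$ was studied by Broom et al.\ \cite{BCV93}, and constructions of Bomze et al.\ \cite{BSU18} give $\widehat N_2(n)>1.49^n$ for large $n$. In the other direction, the supports form an antichain, so $\widehat N_2(n)\le\binom{n}{\lfloor n/2\rfloor}$.

For $r\ge3$, local maximizers of \eqref{Lagr} need not come from cliques. A $3$-graph has $O(1.6702^n)$ maximal cliques \cite{LT08}, and these correspond to the local solutions of a different polynomial program \cite{BP09}. Liu and Pikhurko showed that Lagrangians of $r$-graphs are dense in an interval \cite{LP26}, and that a finite Tur\'an problem can have exponentially many extremal hypergraphs \cite{LP22}. For tensors with arbitrary real entries, Cartwright and Sturmfels \cite{CS13} counted the complex eigenvectors, and Kozhasov \cite{Ko18} showed that all of them can be real. None of these results counts the local solutions of \eqref{Lagr}, and we know of no earlier determination of the growth of $N_r(n)$ for any $r\ge3$.

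Our motivation is the work of Chang, Xiao and Zhang \cite{CXZ23}. They proposed a gradient projection algorithm (GPA) for \eqref{Lagr} and proved that it converges to a critical point. In their experiments, they estimated $\lambda(G)$ by the best of ten runs, and in their toy example the solutions were supported on maximal cliques. We show that the set of possible limits can be far larger than the set of maximal cliques. A cubic polynomial has at most one strict local maximizer with a given support, and we prove that this bound is asymptotically attained by unweighted $3$-graphs:
\begin{equation}\label{main1}
  N_3(n)=(1-o(1))\,2^n.
\end{equation}
More generally, for fixed $r\ge3$ and $\varepsilon>0$, we construct $r$-graphs in which almost every vertex subset supports a strict local maximizer of value at most $\varepsilon\lambda(G)$ (Theorem \ref{Thm:all}). Every one of these points is the limit of GPA from an open set of initial points.

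When $r\ge4$, one support can carry many local maximizers. Let $C_r(n)$ be the largest number of nondegenerate critical points, in the sense of Definition \ref{Def:nd}, of an $r$-graph with $n$ vertices. For every fixed $r\ge3$, we prove in Theorem \ref{Thm:rate} that
\begin{equation}\label{main2}
  \lim_{n\to\infty}C_r(n)^{1/n}=r
  \qquad\text{and}\qquad
  \lceil r/2\rceil\le\lim_{n\to\infty}N_r(n)^{1/n}=\lim_{n\to\infty}\widehat N_r(n)^{1/n}\le r.
\end{equation}
Thus hypergraphs attain the B\'ezout bound on the exponential scale, and the gap between graphs and real matrices has no analogue in higher order.

The obstacle in both results is that $w(G,x)$ is multilinear with coefficients $0$ and $1$. If each variable is replaced by a fixed number of vertices in order to produce powers and other coefficients, then a constant factor is lost in the exponent. Instead, we place the vertices in a grid and force the sums along its lines to be nearly constant. A variable then equals a constant minus the sum of the other variables on any line through it. Multiplying these expressions for different lines produces its powers, at the cost of only $o(n)$ constraints.

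The paper is organized as follows. Section 2 gives upper bounds, the attraction property for GPA, and a penalty lemma. In Section 3, we construct hypergraphs with local maximizers on almost all supports. Growth rates are analyzed in Section 4, and Section 5 concludes the paper.

\section{Critical points and penalties}

Let $V$ be a finite set. For $x\in\R^V$ and $S\subseteq V$, we write $x(S):=\sum_{i\in S}x_i$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The symbol $\|\cdot\|$ stands for the Euclidean norm and the associated operator norm. We write $\sigma_k$ for the $k$th elementary symmetric polynomial and $p_k$ for the $k$th power sum, so that
\begin{equation}\label{Newton}
  \sigma_2=\tfrac12p_1^2-\tfrac12p_2,\qquad \sigma_3=\tfrac16p_1^3-\tfrac12p_1p_2+\tfrac13p_3.
\end{equation}
A point $x\in\Delta$ is a \emph{critical point} of a polynomial $f$ on $\Delta$ if $\pi_\Delta(x+\nabla f(x))=x$, where $\pi_\Delta$ is the Euclidean projection. Equivalently, $\nabla f(x)+y\in\R\one$ for some $y\ge0$ that vanishes on the support of $x$. We also need other linear constraints, which we describe by the space $W$ of their normals.

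\begin{Def}[Nondegenerate critical point]\label{Def:nd}
  Let $W$ be a subspace of $\R^V$, and let $x\in\R^V_+$ have support $S$. We call $x$ a \emph{nondegenerate $W$-critical point} of a polynomial $f$ if
  \begin{itemize}
    \item[(N1)] $\omega_S\ne0$ for every nonzero $\omega\in W$;
    \item[(N2)] $\nabla f(x)+y\in W$ for some $y$ with $y_S=0$ and $y_i>0$ for all $i\notin S$;
    \item[(N3)] the form $v^T\nabla^2f(x)v$ is nondegenerate on $\{v\in W^\perp:v=v_S\}$.
  \end{itemize}
  The \emph{index} of $x$ is the number of positive eigenvalues of this form. If $W=\R\one$ and $x\in\Delta$, we call $x$ a \emph{nondegenerate critical point on $\Delta$}.
\end{Def}

These conditions are linear independence of the active constraints, strict complementarity, and nonsingularity of the reduced Hessian. The conditions, the vector $y$ and the form in (N3) depend only on the restriction of $f$ to $x+W^\perp$. We use two standard facts \cite{Ber16}. First, a nondegenerate $W$-critical point is a local maximizer on $(x+W^\perp)\cap\R_+^V$ if and only if its index is zero, and then it is a strict one. Second, by the implicit function theorem, it \emph{persists}: after a small change of the coefficients of $f$, there is a nearby nondegenerate $W$-critical point in $x+W^\perp$ with the same support and index.

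\begin{Lem}\label{Lem:generic}
  Suppose that $f$ has $m$ distinct strict local maximizers on $\Delta$. Then, for some $c\in\R^n$, the polynomial $f(x)+c^Tx$ has $m$ distinct nondegenerate critical points of index zero on $\Delta$.
\end{Lem}
\begin{proof}
  Fix a support $S$, and restrict $f(x)+c^Tx$ to the affine hull of the corresponding face. By Sard's theorem, for almost every $c_S$, all stationary points of this restriction have a nonsingular Hessian. In particular, there are countably many of them. These points and their multipliers $\mu$ for the constraint $\one^Tx=1$ do not depend on $c_j$ for $j\notin S$. By Fubini's theorem, for almost every $c$, all the numbers $y_j=\mu-\partial_jf(x)-c_j$ with $j\notin S$ are nonzero. Hence all critical points on $\Delta$ are nondegenerate for almost every $c$.

  Choose disjoint closed balls around the $m$ maximizers, each of whose intersection with $\Delta$ has its center as the only maximizer of $f$. For small $c$, the maximum of $f(x)+c^Tx$ on each intersection is attained off the bounding sphere. This gives $m$ distinct local maximizers on $\Delta$.
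\end{proof}

The last assertion of the next lemma is a familiar property of cubics; see, e.g., \cite{AZ22}.

\begin{Lem}\label{Lem:upper}
  For $r\ge2$, both $C_r(n)$ and $\widehat N_r(n)$ are at most $(r^n-1)/(r-1)$. Moreover, $\widehat N_3(n)\le2^n-1$.
\end{Lem}
\begin{proof}
  A nondegenerate critical point with support $S$ is a nonsingular solution of $|S|-1$ equations of degree at most $r-1$ in $|S|-1$ unknowns. By B\'ezout's theorem, there are at most $\sum_{k=1}^n\binom nk(r-1)^{k-1}=(r^n-1)/(r-1)$ such points in total. Lemma \ref{Lem:generic} extends this bound to strict local maximizers.

  Two strict local maximizers with the same support would be strict local maximizers of the restriction of $f$ to the line through them. A univariate polynomial of degree at most three cannot have two.
\end{proof}

\subsection{Limits of the gradient projection algorithm}

The iteration of GPA \cite[Algorithm 2]{CXZ23} for $f=w(G,\cdot)$ is
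\[
  x^{k+1}=x^k+\rho_k\bigl(\pi_\Delta(x^k+\alpha_k\nabla f(x^k))-x^k\bigr).
\]
Here $\alpha_k$ lies in a fixed interval $[\underline\alpha,\overline\alpha]\subset(0,\infty)$, and $\rho_k\in(0,1]$ comes from a backtracking line search. It is proved in \cite[Section 3]{CXZ23} that $f(x^k)$ is nondecreasing and that every limit point is critical. The following lemma is a version of the classical capture theorem \cite{Ber16}.

\begin{Lem}\label{Lem:capture}
  For any parameters of GPA, every strict local maximizer $x^*$ of $G$ has a relatively open neighborhood in $\Delta$ from which GPA converges to $x^*$.
\end{Lem}
\begin{proof}
  A polynomial has finitely many critical values on the affine hull of each face. So all critical points near $x^*$ have the value $f(x^*)$. By strictness, there is $\delta>0$ such that $x^*$ is the only maximizer and the only critical point in $\{x\in\Delta:\|x-x^*\|\le2\delta\}$.

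  Since $\pi_\Delta(x^*+\alpha\nabla f(x^*))=x^*$ for all $\alpha>0$, there is $\delta'\in(0,\delta]$ such that every step from a point within distance $\delta'$ of $x^*$ has length at most $\delta$. Let $\tau<f(x^*)$ be an upper bound for $f$ on $\{x\in\Delta:\delta'\le\|x-x^*\|\le2\delta\}$. By monotonicity, the iterates cannot leave the set $\{x\in\Delta:\|x-x^*\|<\delta',\ f(x)>\tau\}$. If they start there, their only possible limit point is $x^*$.
\end{proof}

\subsection{A penalty lemma}

We will enforce linear constraints by adding edges. The next lemma is a quantitative form of the usual argument for quadratic penalties. It is essential that its constants do not depend on $|V|$ and that the gradient of $\psi$ may be as large as $B\sqrt K$.

\begin{Lem}\label{Lem:pen}
  Let $W_0\subseteq W$ be subspaces of $\R^V$, let $\Pi$ be the orthogonal projection onto $W$, and let $B\ge32$ and $K\ge B^{20}$. Let $\xb$ be a nondegenerate $W$-critical point of a polynomial $\psi$, with support $S$ and with $y$ as in {\rm(N2)}. Let $P$ be a polynomial with $P(x)=P(\Pi x)$. Suppose that the following hold.
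  \begin{itemize}
    \item[\rm(a)] We have $\|\omega\|\le B\|\omega_S\|$ for $\omega\in W$, $\xb_i\ge1/B$ for $i\in S$, and $y_i\ge1/B$ for $i\notin S$. All eigenvalues of the form in {\rm(N3)} have absolute value at least $1/B$.
    \item[\rm(b)] We have $\|\nabla\psi(\xb)\|\le B\sqrt K$. If $\|x-\xb\|\le1$, then $\|\nabla^2\psi(x)\|\le B$ and $\|\nabla^2\psi(x)-\nabla^2\psi(\xb)\|\le B\|x-\xb\|$.
    \item[\rm(c)] We have $\nabla P(\xb)\in W_0$. If $x\in\xb+W_0^\perp$, $\|x-\xb\|\le1$ and $v\in W_0^\perp$, then $v^T\nabla^2P(x)v\le-K\|\Pi v\|^2$.
  \end{itemize}
  Then $P+\psi$ has a nondegenerate $W_0$-critical point $x\in\xb+W_0^\perp$ with the same support and index as $\xb$, and $\|x-\xb\|\le B^6/\sqrt K$.
\end{Lem}
\begin{proof}
  Put $F:=P+\psi$ and
  \[
    T:=\{v\in W^\perp:v=v_S\},\qquad T_0:=\{v\in W_0^\perp:v=v_S\}.
  \]
  Let $T'$ be the orthogonal complement of $T$ in $T_0$. Every $v\in T'$ is supported on $S$ and orthogonal to $T$, so $v=\omega_S$ for some $\omega\in W$. Hence
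  $\|v\|^2=\omega^Tv=\omega^T\Pi v\le B\|v\|\|\Pi v\|$.
  Together with (b) and (c), this gives
  \begin{equation}\label{stiff}
    v^T\nabla^2F(x)v\le-\frac{K}{2B^2}\|v\|^2\qquad\text{for }v\in T',\ x\in\xb+T_0,\ \|x-\xb\|\le1.
  \end{equation}

  First, we find a stationary point on $\xb+T_0$. Set $\eta:=8B^3/\sqrt K$ and $\delta:=2B^2\eta$, so that $\delta\le1/(2B^2)$. For $u\in T$ with $\|u\|\le\delta$, let $v(u)$ maximize $F(\xb+u+v)$ over $v\in T'$ with $\|v\|\le1/2$. By \eqref{stiff}, the maximizer is unique, and hence continuous in $u$. Since $\nabla P(\xb+u)=\nabla P(\xb)\in W_0$, we have
  \[
    F(\xb+u+v)-F(\xb+u)\le2B\sqrt K\,\|v\|-\frac{K}{4B^2}\|v\|^2.
  \]
  Therefore $\|v(u)\|\le\eta<1/2$, and $\nabla F(\xb+u+v(u))$ is orthogonal to $T'$.

  Let $\Pi_T$ be the orthogonal projection onto $T$, and let $\mathcal H$ be the restriction of $\Pi_T\nabla^2\psi(\xb)$ to $T$. Define
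  \[
    \Theta(u):=u-\mathcal H^{-1}\Pi_T\nabla\psi(\xb+u+v(u)).
  \]
  Condition (N2) gives $\Pi_T\nabla\psi(\xb)=0$. By Taylor's formula, (a) and (b),
  \[
    \|\Theta(u)\|\le B\Bigl(B\eta+\frac B2(\delta^2+\eta^2)\Bigr)\le\frac\delta2+B^2\delta^2\le\delta.
  \]
  By Brouwer's theorem, $\Theta$ has a fixed point $u$. Put $x:=\xb+u+v(u)$. Since $\nabla P(x)\in W$, the gradient $\nabla F(x)$ is orthogonal to $T$ as well as to $T'$. Moreover,
  $\|x-\xb\|\le2\delta\le B^6/\sqrt K\le B^{-4}$.
  In particular, $x$ is nonnegative with support $S$.

  Next, we verify Definition \ref{Def:nd}. Condition (N1) passes from $W$ to $W_0$. As $\nabla F(x)$ is orthogonal to $T_0$, it agrees on $S$ with some $\omega^0\in W_0$. Put
  \[
    z:=\nabla\psi(x)-\nabla\psi(\xb),\qquad \omega:=\nabla P(x)+\nabla\psi(\xb)+y-\omega^0\in W.
  \]
  Then $\nabla F(x)+(y-\omega-z)=\omega^0$, and hence $\omega_S=-z_S$. Since $\|z\|\le B^{-3}$, we get $\|\omega\|\le B^{-2}$. So $y-\omega-z$ vanishes on $S$ and is positive elsewhere, which proves (N2).

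  Finally, write the Hessian form of $F$ at $x$ in blocks with respect to $T_0=T\oplus T'$. The polynomial $P$ contributes only to the diagonal block of $T'$, and this block is negative definite by \eqref{stiff}. Its Schur complement differs from $\mathcal H$ by at most $B^{-3}+2B^4/K<1/B$ in norm. Therefore (N3) holds and the index is unchanged.
\end{proof}

\begin{Cor}\label{Cor:pen}
  Let $W_0\subseteq W$ and $\Pi$ be as above, and let $\xb$ be a nondegenerate $W$-critical point of $\psi$. Let $Q$ be a quadratic polynomial such that $Q(x)=Q(\Pi x)$, $\nabla Q(\xb)\in W_0$, and $\nabla^2Q$ is negative definite on $W\cap W_0^\perp$. Then, for all large $\kappa$, the polynomial $\psi+\kappa Q$ has a nondegenerate $W_0$-critical point in $\xb+W_0^\perp$ with the same index as $\xb$, and this point tends to $\xb$ as $\kappa\to\infty$.
\end{Cor}
\begin{proof}
  If $v\in W_0^\perp$, then $\Pi v\in W\cap W_0^\perp$. Hence Lemma \ref{Lem:pen} applies with $P=\kappa Q$, a fixed $B$, and $K$ proportional to $\kappa$.
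\end{proof}

\section{Local maximizers on almost all supports}

In this section, we prove \eqref{main1}. We begin with a separable cubic on a grid with prescribed line sums. Then we realize many copies of this problem in one $3$-graph, without any auxiliary vertex.

\subsection{A cubic on a grid}

Let $\Gamma:=[q]\times[q+3]$ and $L:=|\Gamma|=q(q+3)$. A \emph{line} is a row or a column. Each row has $q+3$ cells and each column has $q$ cells. Let $W_\Gamma\subseteq\R^\Gamma$ be spanned by the indicator vectors of the lines. It consists of the vectors $(\alpha_i+\beta_j)_{i,j}$ and has dimension $2q+2$.

We call $S\subseteq\Gamma$ \emph{good} if it meets every line and satisfies the following conditions.
\begin{itemize}
  \item[(G1)] For every line $\ell$, the ratio $|\ell|/|S\cap\ell|$ differs from $2$ by at most $1/4000$.
  \item[(G2)] For any two rows $i\ne i'$, at least $(q+3)/5$ columns $j$ satisfy $(i,j),(i',j)\in S$.
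\end{itemize}

\begin{Lem}\label{Lem:avg}
  Let $S$ be good and $\omega\in W_\Gamma$. If the average of $\omega$ over $S\cap\ell$ has absolute value at most $\eta$ for every line $\ell$, then $\|\omega\|_\infty\le13\eta$.
\end{Lem}
\begin{proof}
  Write $\omega_{ij}=\alpha_i+\beta_j$, and let $\osc$ denote the maximum minus the minimum. The column averages give $\osc\beta\le2\eta+\osc\alpha$.

  Put $J_i:=\{j:(i,j)\in S\}$. By (G1), $|J_i|\le3(q+3)/5$. By (G2), the uniform distributions on any two of the sets $J_i$ therefore have common mass at least $1/3$. So the corresponding averages of $\beta$ differ by at most $\frac23\osc\beta$, and the row averages give $\osc\alpha\le2\eta+\frac23\osc\beta$.

  It follows that $\osc\beta\le12\eta$. Finally, $\omega_{ij}$ differs by at most $\osc\beta$ from the average of $\omega$ over the cells of $S$ in row $i$.
\end{proof}

Define
\[
  \phi(s):=\tfrac32s^2-\tfrac13s^3,\qquad\text{so that}\qquad \phi'(s)=s(3-s),\quad\phi''(s)=3-2s.
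\]
The function $\phi(s)-2s$ has two local maximizers on $\R_+$, namely $0$ and $2$. The next lemma shows that any good set can be chosen as the set of cells whose weights are near $2$.

\begin{Lem}\label{Lem:grid}
  Let $S$ be good. Then $\sum_{u\in\Gamma}\phi(x_u)$ has a nondegenerate $W_\Gamma$-critical point $\xb$ of index zero with support $S$, such that $\xb(\ell)=|\ell|$ for every line $\ell$ and $\|\xb\|_\infty\le3$. It satisfies condition {\rm(a)} of Lemma \ref{Lem:pen} for every $B\ge13\sqrt L$.
\end{Lem}
\begin{proof}
  By Lemma \ref{Lem:avg}, the map $\omega\mapsto(\omega(S\cap\ell))_\ell$ is injective on $W_\Gamma$. Its image lies in the space of vectors whose row entries and column entries have the same total. This space has dimension $2q+2$, so it equals the image.

  For $|s|\le1/100$, let $g(s):=(\sqrt{1+4s}-1)/2$. Then $g(s)+g(s)^2=s$ and $|g(s)|\le2|s|$. Given $\omega\in W_\Gamma$ with $\|\omega\|_\infty\le1/100$, there is a unique $\omega'\in W_\Gamma$ such that
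  \[
    \omega'(S\cap\ell)=|\ell|-2|S\cap\ell|+\sum_{u\in S\cap\ell}g(\omega_u)^2\qquad\text{for every line }\ell.
  \]
  By (G1) and Lemma \ref{Lem:avg},
  \[
    \|\omega'\|_\infty\le13\Bigl(\frac1{4000}+\frac4{10^4}\Bigr)<\frac1{100}.
  \]
  So the continuous map $\omega\mapsto\omega'$ has a fixed point $\omega$.

  Set $\xb_u:=2+g(\omega_u)$ for $u\in S$ and $\xb_u:=0$ otherwise. The fixed point equation says that $\xb(\ell)=|\ell|$. For $u\in S$, we have $1\le\xb_u\le3$, $\phi'(\xb_u)=2-\omega_u$ and $\phi''(\xb_u)\le-1/2$. For $u\notin S$, we have $\phi'(\xb_u)=0$, and we put $y_u:=2-\omega_u\ge1$. Since $2\one-\omega\in W_\Gamma$, conditions (N2) and (N3) hold, and the index is zero. Lemma \ref{Lem:avg} also gives $\|z\|\le13\sqrt L\,\|z_S\|$ for all $z\in W_\Gamma$.
\end{proof}

\subsection{Nearly complete hypergraphs}

Let $M\ge L^{60}$ and $h:=\lfloor M/24\rfloor$. Take disjoint copies $V_a$ of $\Gamma$ for $a\in\Z_M$, called \emph{blocks}. The $3$-graph $G_{q,M}$ on their union has four kinds of edges:
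\begin{itemize}
  \item[(E1)] all triples that meet three different blocks;
  \item[(E2)] all triples $\{u,u',z\}$ with $u,u'\in V_a$ and $z\in V_{a+k}$, where either $2\le k\le h+1$ and $u,u'$ lie in different rows, or $h+2\le k\le2h+1$ and $u,u'$ lie in different columns;
  \item[(E3)] all triples that lie in one block but not in one line;
  \item[(E4)] all triples $\{u,u',z\}$, where $u,u'\in V_a$ lie on no common line and $z$ lies in one of the first $q+1$ columns of $V_{a+1}$.
\end{itemize}
These four families are disjoint. Let $P$ be the weight polynomial of (E1) and (E2), and let $\psi$ be that of (E3) and (E4). Let $W$ be the span of the indicator vectors of all lines in all blocks, and let $\Pi$ be the orthogonal projection onto $W$. Then $\one\in W$, and
\[
  \mathcal L:=\one+W^\perp=\{x:x(\ell)=|\ell|\text{ for every line }\ell\}.
\]

\begin{Lem}\label{Lem:psi}
  On $\mathcal L$, the polynomial $\psi(x)$ differs from $\sum_u\phi(x_u)$ by a constant.
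\end{Lem}
\begin{proof}
  Fix $a$, and let $p_2,p_3$ be the power sums of $x_{V_a}$. We write $\equiv$ for equality on $\mathcal L$ up to an additive constant, and let $\ell$ run over the lines of $V_a$. By \eqref{Newton}, the edges (E3) in $V_a$ contribute
  \[
    \sigma_3(x_{V_a})-\sum_\ell\sigma_3(x_\ell)\equiv-\tfrac12\bigl(L-(q+3)-q\bigr)p_2-\tfrac13p_3.
  \]
  The first $q+1$ columns of $V_{a+1}$ have total weight $q(q+1)=L-2q$. So the edges (E4) with two vertices in $V_a$ contribute
  \[
    (L-2q)\Bigl(\sigma_2(x_{V_a})-\sum_\ell\sigma_2(x_\ell)\Bigr)\equiv\tfrac12(L-2q)p_2.
  \]
  The sum is $\frac32p_2-\frac13p_3$.
\end{proof}

\begin{Lem}\label{Lem:P}
  Let $q$ be sufficiently large and $\xb\in\mathcal L$. Then $P(x)=P(\Pi x)$, and condition {\rm(c)} of Lemma \ref{Lem:pen} holds with $W_0=\R\one$ and $K=M$.
\end{Lem}
\begin{proof}
  Define linear forms
  \[
    X_a:=x(V_a),\qquad Y_a:=\sum_{k=2}^{h+1}X_{a+k},\qquad Z_a:=\sum_{k=h+2}^{2h+1}X_{a+k}
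  \]
  and positive semidefinite quadratic forms
  \[
    R_a(x):=\sum_{\text{rows }\ell\subset V_a}\Bigl(x(\ell)-\frac{X_a}q\Bigr)^2,\qquad
    R'_a(x):=\sum_{\text{columns }\ell\subset V_a}\Bigl(x(\ell)-\frac{X_a}{q+3}\Bigr)^2.
  \]
  By \eqref{Newton}, $P=P_1+P_2+P_3$, where $P_1=\sigma_3(X)$,
  \[
    P_2=\frac12\sum_aX_a^2\Bigl(\frac{q-1}qY_a+\frac{q+2}{q+3}Z_a\Bigr),\qquad
    P_3=-\frac12\sum_a(Y_aR_a+Z_aR'_a).
  \]
  Thus $P$ depends only on the line sums, and $\nabla P(\xb)=\nabla P(\one)$. This vector belongs to $\R\one$, since all vertices have the same degree in the hypergraph formed by (E1) and (E2).

  Now let $\one^Tx=ML$, $\|x-\xb\|\le1$ and $\one^Tv=0$. Then $L/2\le X_a\le2L$. Put $\xi_a:=v(V_a)$ and $R:=\sum_a(R_a+R'_a)$. Decomposing $\Pi v$ orthogonally into block, row and column components, we obtain
  \begin{equation}\label{anova}
    \|\Pi v\|^2=\sum_a\Bigl(\frac{\xi_a^2}L+\frac{R_a(v)}{q+3}+\frac{R'_a(v)}q\Bigr).
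  \end{equation}
  This identity holds for every vector. Since $R(\xb)=0$, it implies $R(x)=R(x-\xb)\le q+3\le L$.

  We estimate the three second derivatives. First, by \eqref{Newton},
  \[
    v^T\nabla^2P_1(x)v=-ML\|\xi\|^2+2\sum_aX_a\xi_a^2\le-(M-4)L\|\xi\|^2.
  \]
  Second, $P_2$ is a sum of terms $\theta X_a^2X_b/2$ with $0\le\theta\le1$. Each block occurs $2h$ times as $a$ and $2h$ times as $b$. The second derivative of one term along $v$ is
  $\theta(X_b\xi_a^2+2X_a\xi_a\xi_b)\le2L(2\xi_a^2+\xi_b^2)$. Hence
  \[
    v^T\nabla^2P_2(x)v\le12hL\|\xi\|^2\le\tfrac12ML\|\xi\|^2.
  \]
  Third, let $R_a(x,v)$ be the symmetric bilinear form of $R_a$. The second derivative of $-\frac12Y_aR_a$ along $v$ is $-Y_a(x)R_a(v)-2Y_a(v)R_a(x,v)$. Here $Y_a(x)\ge hL/2$ and $|Y_a(v)|\le\sqrt M\|\xi\|$, and the same holds for $Z_a$. By the Cauchy--Schwarz inequality,
  \begin{align*}
    v^T\nabla^2P_3(x)v&\le-\tfrac12hL\,R(v)+2\sqrt M\,\|\xi\|\sqrt{R(x)R(v)}\\
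    &\le-\tfrac12hL\,R(v)+\sqrt{ML}\,\bigl(\|\xi\|^2+R(v)\bigr).
  \end{align*}
  For large $q$, the sum of the three bounds is at most $-M(\|\xi\|^2+R(v))$. By \eqref{anova}, this is at most $-M\|\Pi v\|^2$.
\end{proof}

\begin{Thm}\label{Thm:three}
  For all sufficiently large $n$, there is a $3$-graph $G$ with $n$ vertices in which all but at most $\exp(-n^{1/126})2^n$ vertex subsets are supports of strict local maximizers $x$ with $|w(G,x)-1/6|\le n^{-1/2}$.
\end{Thm}
\begin{proof}
  Take $q:=\lfloor n^{1/125}\rfloor$ and $M:=\lceil n/L\rceil$. For large $n$, we have $M\ge L^{60}$ and $M\ge\sqrt n$. Let $S$ be a vertex subset of $G_{q,M}$ that meets every block in a good set. We apply Lemma \ref{Lem:grid} in each block. By Lemma \ref{Lem:psi}, this gives a nondegenerate $W$-critical point $\xb\in\mathcal L$ of $\psi$ with support $S$ and index zero.

  We check Lemma \ref{Lem:pen} with $W_0=\R\one$, $B=L^3$ and $K=M$. Condition (a) holds in each block, and hence in their orthogonal sum. Condition (c) is Lemma \ref{Lem:P}. For (b), note that each vertex lies in at most $2L^2$ edges of kinds (E3) and (E4), and that $\|x\|_\infty\le4$ when $\|x-\xb\|\le1$. Bounding the norm of a symmetric matrix by its largest absolute row sum, we get
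  \[
    \|\nabla\psi(\xb)\|\le32L^2\sqrt{ML},\quad\|\nabla^2\psi(x)\|\le16L^2,\quad
    \|\nabla^2\psi(x)-\nabla^2\psi(\xb)\|\le4L^2\|x-\xb\|.
  \]
  So (b) holds for large $q$.

  We divide the point given by Lemma \ref{Lem:pen} by $ML$. By homogeneity, the result is a strict local maximizer $x$ of $G_{q,M}$ with support $S$. Every block has weight at most $2/M$, so the edges (E1) alone give $w(G_{q,M},x)\ge1/6-1/M$ by \eqref{Newton}. The upper bound $1/6$ holds for every $3$-graph.

  Let $G$ be obtained from $G_{q,M}$ by deleting $ML-n<L$ vertices, at most one from each block. If $S$ avoids them, then $x$ is also a strict local maximizer of $G$. Finally, choose a vertex subset of $G$ uniformly at random. By Hoeffding's inequality, each of the $O(Mq^2)$ requirements in (G1) and (G2) fails with probability at most $2\exp(-cq)$, where $c>0$ is an absolute constant. The total failure probability is at most $\exp(-n^{1/126})$ for large $n$.
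\end{proof}

\subsection{Sparse hypergraphs}

The local maximizers in Theorem \ref{Thm:three} are nearly optimal. We now insert these $3$-graphs into a sparse design. This makes the local values small and covers every uniformity $r\ge3$.

\begin{Thm}\label{Thm:all}
  Fix $r\ge3$ and $\varepsilon>0$. For all sufficiently large $n$, there is an $r$-graph $G$ with $n$ vertices in which all but at most $\exp(-n^{1/130})2^n$ vertex subsets are supports of strict local maximizers $x$ with $w(G,x)\le\varepsilon\lambda(G)$. Each of these maximizers is the limit of GPA from a nonempty relatively open subset of $\Delta$. In particular, for large $n$,
  \[
    \bigl(1-\exp(-n^{1/130})\bigr)2^n\le N_3(n)\le2^n-1.
  \]
\end{Thm}
\begin{proof}
  The affine group of $\Z_m$, for a prime $m$, is $2$-transitive and has order $m(m-1)$. Fix $m$ so large that this group has at least $r^2$ orbits on $r$-subsets and that $2r^2/m\le\varepsilon r^{-r}$. Let $H$ be the union of $r^2$ orbits. Then $H$ has at most $r^2m^2$ edges, and every pair lies in the same number $k\ge r^2$ of them. For $c,Y\in\R^{\Z_m}$, define
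  \[
    F_c(Y):=w(H,Y)+\sum_{a\in\Z_m}c_aY_a^3\prod_{j=1}^{r-3}Y_{a+j}.
  \]

  Consider $c=\one/6$ and $Y=\one$. By cyclic symmetry, the gradient is a multiple of $\one$. The Hessian of $w(H,\cdot)$ is $k(\one\one^T-I)$. The Hessian of the remaining sum is nonnegative, and by Euler's identity its row sums are $r(r-1)/6<k$. Hence $\one/m$ is a nondegenerate critical point of index zero on the simplex. Its value is at most $(r^2m^2+m/6)m^{-r}<2r^2/m$. By persistence, for every $c$ near $\one/6$, the polynomial $F_c$ has a strict local maximizer $Y(c)$ on the simplex with positive entries and value less than $\varepsilon r^{-r}$.

  Divide $[n]$ into parts $U_a$, $a\in\Z_m$, of sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Let $G_a$ be the $3$-graph on $U_a$ given by Theorem \ref{Thm:three}. The edges of $G$ are
  \begin{itemize}
    \item the sets with one vertex in each $U_a$, $a\in A$, where $A$ is an edge of $H$;
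    \item the sets formed by an edge of $G_a$ and one vertex from each of $U_{a+1},\dots,U_{a+r-3}$.
  \end{itemize}
  If $x\in\Delta$ gives positive weights $Y_a:=x(U_a)$ to all parts, put $z^a:=x_{U_a}/Y_a$. Then
  \[
    w(G,x)=F_c(Y),\qquad\text{where }c_a=w(G_a,z^a).
  \]

  Choose each $z^a$ among the strict local maximizers from Theorem \ref{Thm:three}. For large $n$, the vector $c$ is near $\one/6$, and we take $Y=Y(c)$. A nearby point of $\Delta$ has data $Y'$ and $c'$ with $c'\le c$ entrywise. Since $F_c(Y')$ is strictly increasing in each $c_a$,
  \[
    F_{c'}(Y')\le F_c(Y')\le F_c(Y),
  \]
  and both inequalities are equalities only at $x$ itself. So $x$ is a strict local maximizer of $G$, and its support is the union of the supports of the $z^a$. Its value is less than $\varepsilon r^{-r}\le\varepsilon\lambda(G)$.

  The proportion of subsets that do not arise in this way is at most $m\exp(-\lfloor n/m\rfloor^{1/126})$, which is at most $\exp(-n^{1/130})$ for large $n$. Lemmas \ref{Lem:capture} and \ref{Lem:upper} give the remaining assertions.
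\end{proof}

\section{Growth rates}

Fix $r\ge3$. In this section, we realize many independent copies of an arbitrary polynomial of degree at most $r$ in one $r$-graph, using little more than one vertex per variable. It is convenient to allow terms of lower degree at first.

\begin{Def}[Relaxed hypergraph]
  A \emph{relaxed $r$-graph} on a set $U$ is a polynomial $w(H,x)+g(x)$, where $H$ is an $r$-graph on $U$, and $g$ is multilinear of degree at most $r-1$, with nonnegative coefficients and no constant term. It is \emph{integral} if the coefficients of $g$ are integers.
\end{Def}

\subsection{Simulation of a polynomial}

We arrange the copies in a grid and attach a slack vertex to each line. Then each variable can be recovered from many disjoint sets of vertices. The same arrangement is used in coding theory for private information retrieval with low storage overhead \cite{FVY15}.

\begin{Lem}\label{Lem:sim}
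  Let $\varphi$ be a polynomial of degree at most $r$ with $m\ge1$ distinct nondegenerate $\{0\}$-critical points in $\R^d_+$, and let $\varepsilon\in(0,1)$. Then, for some $N\ge1$, there is a relaxed $r$-graph on at most $(1+2\varepsilon)dN$ vertices with $m^N$ distinct nondegenerate critical points on the simplex. If the given points have index zero, then so do the new ones.
\end{Lem}
\begin{proof}
  By persistence and scaling, we may assume that $\varphi$ has integer coefficients. Let $J$ be the sum of the absolute values of its coefficients of degree $r$. Put $t:=r(J+1)$, choose an integer $q\ge t/\varepsilon$, and let $N:=q^t$. Choose $D>0$ larger than $q$ times every coordinate of the $m$ points.

  For $1\le j\le r$ and indices $i_1,\dots,i_j\in[d]$, not necessarily distinct, the two products
  \begin{equation}\label{products}
    (D-s_{i_1})(D-s_{i_2})\cdots(D-s_{i_j}),\qquad s_{i_1}(D-s_{i_2})\cdots(D-s_{i_j})
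  \end{equation}
  have leading terms $\pm s_{i_1}\cdots s_{i_j}$ with opposite signs. By descending induction on the degree, we can write
  \begin{equation}\label{expand}
    \varphi(s)=\text{const}+\sum_{k=1}^J\pi_k(s)+\sum_{k>J}c_k\pi_k(s).
  \end{equation}
  Here every $\pi_k$ is one of the products \eqref{products}, and repetitions are allowed. The first $J$ products have degree $r$. The finitely many others have smaller degree and coefficients $c_k>0$.

  A \emph{line of direction $j$} in $[q]^t$ is a set of $q$ points that differ only in coordinate $j$. The set $U$ consists of the vertices $(u,i)$ for $u\in[q]^t$ and $i\in[d]$, the slack vertices $(\ell,i)$ for lines $\ell$ and $i\in[d]$, and one further vertex $o$. Thus
  \[
    |U|=dN(1+t/q)+1\le(1+2\varepsilon)dN.
  \]
  Put $A_{\ell,i}:=\{(u,i):u\in\ell\}\cup\{(\ell,i)\}$ and $\tau:=D|U|$. Let $\mathcal L$ be the affine space defined by $x(U)=\tau$ and $x(A_{\ell,i})=D$ for all $\ell,i$. Let $W$ be the span of the normals of these equations. The vectors $x_u:=(x_{u,i})_{i\in[d]}$ are free coordinates on $\mathcal L$, and
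  \begin{equation}\label{recover}
    D-x_{u,i}=x\bigl(A_{\ell,i}\setminus\{(u,i)\}\bigr)\qquad\text{for }x\in\mathcal L\text{ and }u\in\ell.
  \end{equation}

  In each product $\pi_k(x_u)$, we replace every factor of the form $D-x_{u,i}$ by the right side of \eqref{recover}. For the $j$th factor, we use the line through $u$ of direction $(k-1)r+j$ if $k\le J$, and of direction $j$ if $k>J$. The factors now involve disjoint sets of vertices. So the result is a sum of distinct multilinear monomials, and it equals $\pi_k(x_u)$ on $\mathcal L$.

  We claim that different pairs $(k,u)$ with $k\le J$ give different monomials. Assign the word $u'$ to a vertex $(u',i)$. Assign to a slack vertex $(\ell,i)$ the word that lists the fixed coordinates of $\ell$ and has a star in the remaining position. In a monomial that comes from $(k,u)$, each of the $r$ words differs from $u$ in at most one position, and these positions are distinct. Since $r\ge3$, the point $u$ is the coordinatewise majority of the words. At least $r-1$ words differ from $u$, and the positions where they do so determine $k$. This proves the claim.

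  Summing \eqref{expand} over $u$, we therefore obtain a relaxed $r$-graph $\psi$ on $U$ with
  \[
    \psi(x)=\text{const}+\sum_{u\in[q]^t}\varphi(x_u)\qquad\text{on }\mathcal L.
  \]
  Choose each $x_u$ among the $m$ given points. This gives $m^N$ points of $\mathcal L$, at which all slack vertices and $o$ have positive weight. A vector of $W$ that vanishes on these vertices is zero, so (N1) holds. Conditions (N2) and (N3) follow from those for $\varphi$. Hence these points are nondegenerate $W$-critical points of $\psi$, and their indices are the sums of the indices of the $x_u$.

  Finally, the polynomial
  \[
    Q(x):=\sum_{\ell,i}x(U\setminus A_{\ell,i})\bigl(x(A_{\ell,i})+\tau-2D\bigr)
  \]
  is multilinear of degree $2\le r-1$, with nonnegative coefficients and no constant term. On the hyperplane $x(U)=\tau$, it differs from $-\sum_{\ell,i}(x(A_{\ell,i})-D)^2$ by a constant. By Corollary \ref{Cor:pen} with $W_0=\R\one$, for large $\kappa$, the relaxed $r$-graph $\tau^{-r}(\psi+\kappa Q)(\tau x)$ has the required critical points.
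\end{proof}

\subsection{Removal of the lower-degree terms}

Given a partition of the vertex set, we call a point \emph{balanced critical} if every part has weight $1$ and the point is nondegenerate $W$-critical, where $W$ is spanned by the indicator vectors of the parts.

\begin{Lem}\label{Lem:int}
  Suppose that a relaxed $r$-graph on $U$ has $m$ distinct nondegenerate critical points on the simplex. Then there is a constant $b$ with the following property. For every $k\ge1$, some integral relaxed $r$-graph on a partitioned set of $k|U|+b$ vertices has $m^k$ distinct balanced critical points. If the given points have index zero, then so do the new ones.
\end{Lem}
\begin{proof}
  By persistence, we may assume that the relaxed $r$-graph is
  \[
    f(x)=w(H,x)+\sum_A\frac{n_A}{p}\prod_{i\in A}x_i
  \]
  with integers $p\ge2$ and $n_A\ge0$. Take $s\ge1$ disjoint sets $Z_1,\dots,Z_s$ of $p$ new vertices each, where $b:=sp\ge\max_An_A$. For each $A$, choose a set $Z_A$ of $n_A$ new vertices. The parts are $Z_1,\dots,Z_s$ and $k$ copies of $U$. Let $x^1,\dots,x^k$ be the weight vectors on the copies, and let $z$ be the weight vector on the new vertices. Define
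  \[
    \psi:=\sum_{a=1}^k\Bigl(w(H,x^a)+\sum_Az(Z_A)\prod_{i\in A}x_i^a\Bigr),\qquad Q:=\sum_{j=1}^s\sigma_2(z_{Z_j}).
  \]
  All monomials of $\psi$ are distinct. Hence $\psi+\kappa Q$ is an integral relaxed $r$-graph for every positive integer $\kappa$.

  Let $W_0$ be spanned by the indicator vectors of the parts, and let $W$ be spanned by $W_0$ and the unit vectors of the new vertices. When $z=\one/p$, we have $\psi=\sum_af(x^a)$. So $\psi$ has $m^k$ nondegenerate $W$-critical points with $z=\one/p$ and with all parts of weight $1$. At these points, $\nabla Q\in W_0$. The Hessian form of $Q$ on $W\cap W_0^\perp$ is $-\|v\|^2$. Now apply Corollary \ref{Cor:pen}.
\end{proof}

\begin{Lem}\label{Lem:glue}
  Suppose that an integral relaxed $r$-graph $f=w(H,\cdot)+g$ on a partitioned set $U$ has $m$ distinct balanced critical points. Then, for all large $n$, some $r$-graph with $n$ vertices has $m^{\lfloor n/|U|\rfloor}$ distinct nondegenerate critical points on $\Delta$. If the given points have index zero, then so do the new ones.
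\end{Lem}
\begin{proof}
  Write $g=\sum_{j=1}^s\prod_{i\in A_j}x_i$, where repetitions are allowed. Put $M:=\lfloor n/|U|\rfloor$ and take copies $U^a$ of the partitioned set $U$ for $a\in\Z_M$. We call a vertex set \emph{short} if it is contained in $(s+1)r$ consecutive copies. Let $G$ have the following edges:
  \begin{itemize}
    \item[(i)] the edges of $H$ in each copy;
    \item[(ii)] for each $a$ and $j$, the copy of $A_j$ in $U^a$ together with one vertex from the first part of each of $U^{a+jr+1},\dots,U^{a+jr+r-|A_j|}$;
    \item[(iii)] all $r$-sets that meet $r$ different parts and are not short.
  \end{itemize}
  The edges (i) and (ii) are short. For large $M$, the copies met by an edge (ii) determine $a$ and $j$. Thus no edge is listed twice.

  Let $\nu\ge M$ be the total number of parts, let $X\in\R^\nu$ be the vector of their weights, and let $W$ be the span of their indicator vectors. Write
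  \[
    w(G,x)=P(x)+\psi(x),\qquad P(x):=\sigma_r(X).
  \]
  Then $\psi$ is the weight polynomial of (i) and (ii), minus those terms of $\sigma_r(X)$ whose parts have a short union. On the affine space $X=\one$, it differs from $\sum_af(x^a)$ by a constant. Choosing one of the given points in each copy, we get $m^M$ nondegenerate $W$-critical points $\xb$ of $\psi$. Their mutual distances are bounded below independently of $M$.

  We apply Lemma \ref{Lem:pen} with $W_0=\R\one$ and $K=M/2$. In the rest of the proof, constants do not depend on $M$ or on the choice of $\xb$. Each variable occurs in a bounded number of monomials of $\psi$, and their coefficients are bounded. So conditions (a) and (b) hold with a constant $B$.

  For (c), symmetry gives $\nabla P(\xb)\in\R\one$. By Newton's identities,
  \[
    \sigma_r=\frac{p_1^r}{r!}-\frac{p_1^{r-2}p_2}{2(r-2)!}+\Phi,
  \]
  where $\Phi$ is a fixed linear combination of products of at most $r-2$ power sums. Let $\one^Tx=\nu$, $\|x-\xb\|\le1$ and $\one^Tv=0$, and let $\xi$ be the vector of the sums of $v$ over the parts. The entries of $X$ are bounded. Hence, for $j\le r$, the function $p_j(X)$ is $O(\nu)$, and its first and second derivatives along $v$ are $O(\sqrt\nu\|\xi\|)$ and $O(\|\xi\|^2)$. Since $p_1(X)=\nu$ is constant along $v$ and $\|\Pi v\|\le\|\xi\|$, we get
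  \[
    v^T\nabla^2P(x)v=-\Bigl(\frac{\nu^{r-2}}{(r-2)!}+O(\nu^{r-3})\Bigr)\|\xi\|^2\le-\frac M2\|\Pi v\|^2
  \]
  for large $M$. This proves (c).

  Thus each $\xb$ is within distance $O(M^{-1/2})$ of a nondegenerate $\R\one$-critical point of $w(G,\cdot)$ with the same index and total weight $\nu$. These points are distinct for large $M$. We divide them by $\nu$ and add $n-M|U|$ isolated vertices of weight zero. By Euler's identity, the entry of $y$ in (N2) at an isolated vertex is $rw(G,x)>0$. So the points remain nondegenerate, with the same indices.
\end{proof}

\subsection{Hypergraphs and general tensors}

\begin{Thm}\label{Thm:rate}
  For every fixed $r\ge3$, the following assertions hold.
  \begin{itemize}
    \item[\rm(i)] $C_r(n)=r^{n-o(n)}$.
    \item[\rm(ii)] The sequences $N_r(n)^{1/n}$ and $\widehat N_r(n)^{1/n}$ both converge to $\gamma_r:=\sup_{d\ge1}\widehat N_r(d)^{1/d}$, and $\lceil r/2\rceil\le\gamma_r\le r$.
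  \end{itemize}
\end{Thm}
\begin{proof}
  Let $\varphi$ have degree at most $r$ and $m\ge1$ distinct nondegenerate $\{0\}$-critical points in $\R^d_+$. Fix $\varepsilon\in(0,1)$. We apply Lemma \ref{Lem:sim}, and then Lemma \ref{Lem:int} with $k\ge b/\varepsilon$. This gives an integral relaxed $r$-graph with at most $(1+3\varepsilon)dNk$ vertices and $m^{Nk}$ balanced critical points. By Lemma \ref{Lem:glue}, for all large $n$, some $r$-graph with $n$ vertices has at least $m^{n/((1+3\varepsilon)d)-O(1)}$ nondegenerate critical points. Letting $\varepsilon\to0$, we obtain
  \begin{equation}\label{transC}
    \liminf_{n\to\infty}C_r(n)^{1/n}\ge m^{1/d}.
  \end{equation}
  If the $m$ points have index zero, then the same argument gives
  \begin{equation}\label{transN}
    \liminf_{n\to\infty}N_r(n)^{1/n}\ge m^{1/d}.
  \end{equation}

  First, take $d=1$ and $\varphi'(s)=-\prod_{j=1}^{r-1}(j-s)$. The points $0,1,\dots,r-1$ are nondegenerate $\{0\}$-critical points in $\R_+$. So \eqref{transC} and Lemma \ref{Lem:upper} prove (i). The $\lceil r/2\rceil$ even points have index zero, so \eqref{transN} gives $\liminf N_r(n)^{1/n}\ge\lceil r/2\rceil$.

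  Next, let $d$ be arbitrary. By Lemma \ref{Lem:generic}, some polynomial $f$ of degree at most $r$ has $\widehat N_r(d)$ nondegenerate critical points of index zero on the simplex in $\R^d$. Apply Corollary \ref{Cor:pen} with $W=\R\one$ and $W_0=\{0\}$. For large $\kappa$, the polynomial $\varphi(x):=f(x)-\kappa(\one^Tx-1)^2$ has at least as many nondegenerate $\{0\}$-critical points of index zero. Thus \eqref{transN} gives $\liminf N_r(n)^{1/n}\ge\gamma_r$. On the other hand, $N_r(n)\le\widehat N_r(n)\le\gamma_r^n$ by definition, and $\gamma_r\le r$ by Lemma \ref{Lem:upper}. This proves (ii).
\end{proof}

\section{Conclusions}

We determined the largest number of strict local maximizers of a $3$-graph up to a factor $1+o(1)$. For every fixed $r\ge3$, almost every vertex subset can support an attracting limit of the gradient projection algorithm whose value is far below the Lagrangian. We also determined the exponential growth rate of the largest number of nondegenerate critical points, and showed that unweighted hypergraphs and real symmetric tensors have the same growth rate $\gamma_r$ for strict local maximizers.

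These are worst-case results, and they do not estimate the probability that a random initial point leads to a poor limit. Theorem \ref{Thm:all} gives $\gamma_3=2$, but we have not determined $\gamma_r$ for $r\ge4$. By Theorem \ref{Thm:rate}, this is now a question about real polynomials alone.

\end{document}
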